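# A short proof of the finite-sample bound for representation-weighted contextual SAA

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted sample average approximation (SAA) estimates a conditional expected cost by reweighting historical scenarios. Otero and Demeulemeester (2026) bound its uniform error when the dissimilarity behind the weights and the transformation of the scenarios are both learned. We prove their theorem, with the same constants, by bounding one exponential moment and applying Markov's inequality once. Each scenario cost is compared directly with the target objective, so the proof needs no separate uniform estimates of bias and noise and quotes no concentration inequality. It also works under a strictly weaker hypothesis. We then shorten the proof of their consistency result for kernel weights, where one application of Jensen's inequality replaces the separate arguments for compactly supported and Gaussian kernels.

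## 1 Introduction

We consider a decision maker who sees some features, commits to a decision, and then pays a cost that depends on an uncertain outcome. A grid operator, for instance, sees a temperature forecast and schedules generation before demand is known. With features $X\in\mathcal X$, outcome $\xi\in\Xi$, and feasible set $\mathcal Z$, the problem at $X=x$ is

$$
v^\star(x)=\min_{z\in\mathcal Z}F(z\mid x),\qquad F(z\mid x)=\mathbb E[c(z,\xi)\mid X=x].
$$

Weighted SAA replaces the unknown function $F$ by a weighted average of historical costs.

Otero and Demeulemeester (2026), abbreviated OD below, obtain the weights by comparing contexts in a learned representation. Their main theorem (Theorem 3.1) bounds the error of the weighted objective uniformly over $\mathcal Z$. Their proof splits this error into a transformation term, a weighting bias, and a centered process, and estimates each uniformly. The centered process requires a bound on its variance proxy, Hoeffding's inequality, a union bound over a cover, and a Lipschitz extension.

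In this paper, we leave the bias and the noise together. The two assumptions that control them give the linear and quadratic terms of a single bound on a log-moment generating function. Such bounds add over independent observations, so one product yields both the weighted radius and the sum of squared weights.

Our main contribution is the resulting proof, whose core is the single display (7). We also give a shorter proof of OD's Corollary 3.2 on kernel weights. The tools are classical. Since the original proof of the theorem is already elementary, the saving there is modest. The saving is larger for the corollary, where a case distinction and a tail estimate disappear.

### 1.1 Related work

Weighted prescriptions were developed in general form by Bertsimas and Kallus (2020), and covering arguments for SAA are presented by Shapiro et al. (2021, Chapter 5). Apart from OD, two finite-sample results are closest to the one proved here. Bertsimas and McCord (2018) give a uniform bound for bounded costs in terms of a weighted distance and a weighted variance. Wang et al. (2024) treat bounded costs and the uniform kernel through a bias–deviation split, Hoeffding's inequality, and a union bound. We follow Wang et al. in applying the Lipschitz step to the uncentered objectives.

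Applying Markov's inequality to an exponential is the method of Chernoff (1952). Bounding the exponential of a maximum by a sum of exponentials is usually attributed to Pisier; see Boucheron et al. (2013, Section 2.5). We apply both devices directly to the biased error.

For kernel regression, Greblicki et al. (1984) prove pointwise consistency for a class that includes kernels of unbounded support, and Gjorgjevski et al. (2024) allow estimated distances. Bertsimas et al. (2023) control the weighted radius and the squared weights for several kernels in the original feature space. Our radius estimate is a form of the familiar entropy bound for softmax weights; see Gao and Pavel (2017) for the underlying duality. The bound on the squared weights and the count of nearby observations are taken from OD and proved again here.

Section 2 fixes the model, Section 3 states the results, and Section 4 concludes. Appendix A contains the formal assumptions and all proofs.

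## 2 Representation-weighted contextual SAA

We adopt the model of OD and fix $x\in\mathcal X$. There are two independent samples: a fitting sample of size $N$ and an SAA sample $(X_i,\xi_i)_{i=1}^n$. The fitting sample produces a nonnegative dissimilarity $\widehat\rho_N$ and a scenario transformation $\widehat T_{N,x}$. Their nonrandom population counterparts are $\rho_0$ and $T_x^0$. The representations enter the analysis only through these dissimilarities. Suppressing $N$, $n$, and $x$, write

$$
r_i=\widehat\rho_N(x,X_i),\quad d_i=\rho_0(x,X_i),\quad
\widetilde\xi_i=\widehat T_{N,x}(X_i,\xi_i),\quad \widetilde\xi_i^0=T_x^0(X_i,\xi_i).
$$

Let $\mathcal G$ be the $\sigma$-field generated by the fitting sample and $X_1,\dots,X_n$, and let $\mathbb E_{\mathcal G}$ and $\mathbb P_{\mathcal G}$ denote conditioning on it. For $\mathcal G$-measurable weights $w_i\ge0$ with $\sum_iw_i=1$, the prescription $\widehat z$ minimizes

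$$
\widehat F(z\mid x)=\sum_{i=1}^n w_i\,c(z,\widetilde\xi_i)
$$

over $\mathcal Z$. The weighted radius, the dissimilarity error, and the transformation error are

$$
\widehat R=\sum_i w_ir_i,\qquad
\Delta=\max_i|r_i-d_i|,\qquad
E^T=\sup_{z\in\mathcal Z}\Big|\sum_i w_i\big[c(z,\widetilde\xi_i)-c(z,\widetilde\xi_i^0)\big]\Big|.
$$

Finally, $\mathcal N_{\mathcal Z}(\eta)$ is the least number of closed balls of radius $\eta$, centered in $\mathcal Z$, that cover $\mathcal Z$.

## 3 Statistical guarantees

The hypotheses are those of OD and are listed in Appendix A.1. Assumption 1 describes the sampling, and Assumption 2 makes the cost $L_z$-Lipschitz on a compact feasible set. Assumption 3 gives the scenario costs a sub-Gaussian variance proxy $\bar\tau_x^2$. Assumption 4 bounds the bias of scenario $i$ by $L_\rho d_i$.

### 3.1 The role of the uncentered error

We work with the difference between a scenario cost and the target objective,

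$$
V_i(z)=c(z,\widetilde\xi_i^0)-F(z\mid x).
$$

Assumptions 3 and 4 are used only through their consequence

$$
\mathbb E_{\mathcal G}\,e^{tV_i(z)}\le\exp\!\big(|t|L_\rho d_i+t^2\bar\tau_x^2/2\big),
\qquad t\in\mathbb R,\ z\in\mathcal Z,\ 1\le i\le n. \tag{1}
$$

**Theorem 3.1 (Finite-sample bound of OD).** *Suppose that Assumptions 1–4 hold, and let $\eta>0$ and $\delta\in(0,1)$. Given $\mathcal G$, with probability at least $1-\delta$,*

$$
\sup_{z\in\mathcal Z}\big|\widehat F(z\mid x)-F(z\mid x)\big|
\le E^T+L_\rho\widehat R+L_\rho\Delta+2L_z\eta
+\bar\tau_x\sqrt{2\log\!\Big(\frac{2\mathcal N_{\mathcal Z}(\eta)}{\delta}\Big)\sum_{i=1}^n w_i^2}. \tag{2}
$$

*The conclusion remains true when Assumptions 3 and 4 are replaced by (1).*

The proof is in Appendix A.2.

Condition (1) is strictly weaker than the two assumptions, because it lets the noise grow with the distance from $x$. For example, let $X$ be standard normal and $\xi=\varepsilon X$, where $\varepsilon$ is an independent uniform sign. Take $x=0$, $\rho_0(0,x')=|x'|$, $c(z,\xi)=z+\xi$ on $\mathcal Z=[0,1]$, and no transformation. Then $|V_i(z)|=d_i$, so (1) holds with $L_\rho=1$ and $\bar\tau_x=0$. The conditional variance $X_i^2$ is unbounded, so Assumption 3 fails for every finite constant.

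The one probabilistic step that remains is forced by the statement. Take constant features, zero dissimilarities, no transformation, $\mathcal Z=\{1,\dots,J\}$, and $c(j,\xi)=\xi^{(j)}$ for a bounded vector $\xi\in\mathbb R^J$. As $\eta\downarrow0$, (2) becomes the classical tail bound for the maximum of $J$ weighted sums of bounded sub-Gaussian variables. Every proof must therefore establish or quote that bound. Ours obtains the full theorem from the computation that this special case already calls for.

### 3.2 Kernel weights in a fitted representation

Let the bandwidth $h=h_N>0$ depend only on the fitting sample, and set

$$
S=\sum_{i=1}^nK(r_i/h),\qquad w_i=\frac{K(r_i/h)}{S}, \tag{3}
$$

with $w_i=1/n$ if $S=0$. Rescaling $K$ leaves the weights unchanged. We require that, after rescaling, there are $a,k>0$ with

$$
k\,\mathbf 1\{u\le a\}\le K(u)\le e^{-u},\qquad u\ge0. \tag{4}
$$

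Both kernel classes of OD qualify. A bounded nonnegative kernel that vanishes for $u>1$ meets the upper bound after division by $e\sup K$. The Gaussian kernel meets it after division by $\sqrt e$, since $(u^2+1)/2\ge u$. The lower bound holds because their kernels are continuous and positive at zero.

Under (4), the denominator $S$ controls both the radius term and the sampling term of (2).

**Proposition 3.2 (Bounds through the denominator).** *If (4) holds and $S>0$, the weights (3) satisfy*

$$
\sum_i w_i^2\le\frac1S,\qquad \widehat R\le h\log\frac nS. \tag{5}
$$

It remains to show that $S$ is large. This is the purpose of Assumption 5, under which a small $\rho_0$-ball of radius $s$ around $x$ has probability at least $c_-s^q$.

**Corollary 3.3 (Consistency result of OD).** *Suppose that Assumptions 1–5 hold and the weights are given by (3) and (4). If, as $N,n\to\infty$,*

$$
h\xrightarrow{p}0,\qquad nh^q\xrightarrow{p}\infty,\qquad \Delta/h\xrightarrow{p}0,\qquad E^T\xrightarrow{p}0,
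$$

*then*

$$
\sup_{z\in\mathcal Z}\big|\widehat F(z\mid x)-F(z\mid x)\big|\xrightarrow{p}0,
\qquad F(\widehat z\mid x)-v^\star(x)\xrightarrow{p}0.
$$

Both results are proved in Appendix A.3. OD bound the radius separately for the two kernel classes. In the Gaussian case they divide the observations into near and far groups and estimate the far group through the monotonicity of $r e^{-r^2/(2h^2)}$. Proposition 3.2 replaces these steps, and it leads to the explicit order $h\log(1/h)$ for the radius.

## 4 Conclusions

The finite-sample bound for representation-weighted contextual SAA follows from one exponential moment of the uncentered error. The finite cover is still needed, and a sum over it plays the part of the union bound. The centered process, its separate concentration estimate, and the uniform estimate of the bias are no longer needed. The argument also shows that the tail and relevance assumptions can be replaced by the single weaker condition (1). For kernel weights, one pointwise inequality reduces consistency to counting the observations near $x$.

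## Appendix A. Proofs for the statistical guarantees

### A.1 Assumptions

The numbering agrees with OD. All constants are finite and independent of $N$ and $n$. Write $\mu_x(z,x')=\mathbb E[c(z,T_x^0(x',\xi))\mid X=x']$.

**Assumption 1 (Sampling).** The two samples are independent, and each is i.i.d. with the law of $(X,\xi)$. All fitted objects and tuning parameters are functions of the fitting sample. The weights form a $\mathcal G$-measurable probability vector that does not depend on $z$.

**Assumption 2 (Regularity).** The set $\mathcal Z\subseteq\mathbb R^{d_z}$ is compact and nonempty, $F(\cdot\mid x)$ and $\mu_x$ are finite, and

$$
|c(z,\xi)-c(z',\xi')|\le L_z\|z-z'\|+L_\xi\|\xi-\xi'\|
$$

for $z,z'\in\mathcal Z$ and all outcome values $\xi,\xi'$, whether original or transformed. We use only the case $\xi=\xi'$.

**Assumption 3 (Tails).** For all $i$, $z\in\mathcal Z$, and $t\in\mathbb R$,

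$$
\mathbb E_{\mathcal G}\exp\!\big(t\,[c(z,\widetilde\xi_i^0)-\mu_x(z,X_i)]\big)\le e^{t^2\bar\tau_x^2/2}.
$$

**Assumption 4 (Relevance).** For all $z\in\mathcal Z$ and $x'\in\mathcal X$, $\ |\mu_x(z,x')-F(z\mid x)|\le L_\rho\,\rho_0(x,x')$.

**Assumption 5 (Local mass).** For some $q,s_0,c_->0$, we have $\mathbb P\{\rho_0(x,X)\le s\}\ge c_-s^q$ whenever $0<s\le s_0$.

### A.2 Proof of the finite-sample bound

*Proof of Theorem 3.1.* Multiplying the inequality in Assumption 3 by $e^{t[\mu_x(z,X_i)-F(z\mid x)]}$ and using Assumption 4 gives (1). Since the weights sum to one, the definition of $E^T$ gives

$$
\sup_{z\in\mathcal Z}\big|\widehat F(z\mid x)-F(z\mid x)\big|\le E^T+W,
\qquad W=\sup_{z\in\mathcal Z}\Big|\sum_iw_iV_i(z)\Big|. \tag{6}
$$

Let $z_1,\dots,z_J$ be an $\eta$-cover with $J=\mathcal N_{\mathcal Z}(\eta)$. The function $\sum_iw_iV_i$ is a difference of two averages of $L_z$-Lipschitz costs, so $W\le2L_z\eta+\max_j|\sum_iw_iV_i(z_j)|$. Put

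$$
b=2L_z\eta+L_\rho(\widehat R+\Delta),\qquad \sigma^2=\bar\tau_x^2\sum_iw_i^2.
$$

Given $\mathcal G$, the weights are constants and the outcomes are independent. Hence, for $\lambda>0$,

$$
\mathbb E_{\mathcal G}\,e^{\lambda W}
\le e^{2\lambda L_z\eta}\sum_{j=1}^J\sum_{s=\pm1}\prod_{i=1}^n\mathbb E_{\mathcal G}\,e^{s\lambda w_iV_i(z_j)}
\le 2J\,e^{\lambda b+\lambda^2\sigma^2/2}, \tag{7}
$$

where the last step uses (1) with $t=s\lambda w_i$, together with $d_i\le r_i+\Delta$. By Markov's inequality,

$$
\mathbb P_{\mathcal G}\{W>b+u\}\le2J\,e^{-\lambda u+\lambda^2\sigma^2/2},\qquad u>0.
$$

If $\sigma>0$, the right side equals $\delta$ at $u=\sigma\sqrt{2\log(2J/\delta)}$ and $\lambda=u/\sigma^2$. If $\sigma=0$, letting $\lambda\to\infty$ and then $u\downarrow0$ gives $W\le b$ almost surely. In both cases (6) yields (2). ∎

### A.3 Kernel weights and consistency

*Proof of Proposition 3.2.* By (4), $w_ie^{r_i/h}\le1/S$ for every $i$. In particular $w_i\le1/S$, so $\sum_iw_i^2\le1/S$. Jensen's inequality gives

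$$
e^{\widehat R/h}\le\sum_iw_ie^{r_i/h}\le n/S,
$$

which is the second bound. ∎

*Proof of Corollary 3.3.*

*The denominator.* Let $B=\#\{i:d_i\le ah/2\}$. Given the fitting sample, $B$ is binomial, and its mean $m$ is at least $c_-n(ah/2)^q$ whenever $ah/2\le s_0$. Thus $m\xrightarrow{p}\infty$. By Chebyshev's inequality, the conditional probability of $B<m/2$ is at most $\min\{1,4/m\}$, whose expectation tends to zero.

When $\Delta\le ah/2$, each observation counted by $B$ has $r_i\le ah$, so $S\ge kB$ by (4). With probability tending to one, therefore,

$$
S\ge\kappa nh^q,\qquad \kappa=\tfrac12kc_-(a/2)^q. \tag{8}
$$

*The objective.* Fix $\eta>0$ and $\delta\in(0,1)$. Substituting (5) and (8) into (2) shows that, with probability at least $1-\delta-o(1)$,

$$
\sup_{z\in\mathcal Z}\big|\widehat F(z\mid x)-F(z\mid x)\big|
\le 2L_z\eta+E^T+L_\rho\Delta+L_\rho h\log\frac1{\kappa h^q}
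+\bar\tau_x\sqrt{\frac{2\log(2\mathcal N_{\mathcal Z}(\eta)/\delta)}{\kappa nh^q}}.
$$

Every term on the right after the first tends to zero in probability. As $\eta$ and $\delta$ can be taken arbitrarily small, the first limit follows.

*The prescription.* Both objectives are continuous on the compact set $\mathcal Z$, so their minima are attained. If $z^\star$ minimizes $F(\cdot\mid x)$, then $\widehat F(\widehat z\mid x)\le\widehat F(z^\star\mid x)$, and hence

$$
0\le F(\widehat z\mid x)-v^\star(x)
\le\big[F(\widehat z\mid x)-\widehat F(\widehat z\mid x)\big]+\big[\widehat F(z^\star\mid x)-F(z^\star\mid x)\big]\xrightarrow{p}0.
$$

This is the second limit. ∎
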